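\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}[section]
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of the Limitations of Encoder-Decoder GAN Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder-decoder GANs such as BiGAN and ALI train a map from images to codes together with the usual generator. Arora, Risteski and Zhang proved that, on slightly noised images, their training objective is nearly minimized by a pair in which (a) the generator has memorized a small pool of images and (b) the encoder outputs pure noise.

We give a half-page proof of this theorem. The construction is theirs, and its analysis takes two steps. The advantage of a fixed discriminator is a centered sum of independent terms, one for each memorized image. And if any discriminator has a large advantage, then a randomly guessed one has some chance of doing almost as well. The only tool is Hoeffding's inequality. The argument also saves a logarithmic factor in the size of the pool.
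\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) judges its generator by whether a discriminator can tell generated images from real ones. It is natural to ask what passing this test certifies, and in particular whether it rules out \emph{mode collapse}, in which the generator produces only a few essentially different images.

\citet{goodfellow} showed that with unlimited capacity and data, only the true distribution passes. For discriminators with $p$ parameters, \citet{arora17} showed that a generator which memorizes about $p\log p/\epsilon^2$ random images passes up to error $\epsilon$. Their sampling argument is akin to the construction of small-support strategies in games \citep{althofer,lipton}. Experiments of \citet{birthday} indicate that trained GANs do have limited support.

BiGAN \citep{donahue} and ALI \citep{dumoulin} add an encoder and show the discriminator an image together with its code. One might hope that this enforces both diversity and informative codes. \citet{arz} proved that it enforces neither; the result also appears in \citet{arz18}. Their proof draws a random generator and then a second random object, a ``non-colliding'' set of seeds. It applies McDiarmid's inequality to the two jointly and takes a union bound over a net of discriminators. It then removes the second object, using Markov's inequality and a split into good and bad seed sets. We know of no other proof. Later error bounds for BiGANs by \citet{liu} also use memorizing nets, but their encoder grows with the sample size, so they do not yield this theorem.

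The present paper analyzes the same encoder and generator directly. Once the seed is integrated out, the objective is an ordinary sum of independent terms, as in stratified sampling, so the seed sets need be neither introduced nor removed. We then pass from one discriminator to all of them by guessing the discriminator at random. This step borrows the shrunken-copy argument that \citet{blum} used for universal portfolios. The resulting bound on the number of memorized images has one logarithm where the original has two.

\section{Preliminaries}
\label{s:prelim}

Let $\mu$ be the distribution of images in $\R^d$. Let $\nu$ be the distribution of seeds, a centered spherical Gaussian on $\R^{\tilde d}$ with $\tilde d<d$. A generator is a map $G:\R^{\tilde d}\to\R^d$, and an encoder is a map $E:\R^d\to\R^{\tilde d}$. All maps are measurable and logarithms are natural.

We use the discriminator model of \citet{arora17}, which \citet{arz} adopt. An \emph{$L$-Lipschitz class of capacity $p$} is a family of functions $D_v:\R^d\times\R^{\tilde d}\to[0,1]$, indexed by the unit ball $\V\subset\R^p$, with $|D_u-D_v|\le L\|u-v\|$ at every input.\footnote{This covers classes with fewer parameters, by adding unused ones. It also covers a class indexed by a subset $U\subset\V$: the formula $D_u=\min\{1,\inf_{v\in U}(D_v+L\|u-v\|)\}$ of \citet{mcshane} extends it to $\V$ with the same $L$.} The measuring function $\phi:[0,1]\to[-\Delta,\Delta]$, where $\Delta\ge1$, is $L_\phi$-Lipschitz. The BiGAN objective of the pair $(G,E)$ is $\max_{v\in\V}|g(v)|$, where
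\begin{equation}
g(v)=\E_{z\sim\nu}\phi(D_v(G(z),z))-\E_{x\sim\mu}\phi(D_v(x,E(x)))
\label{e:gap}
\end{equation}
is the \emph{advantage} of $D_v$. Write $K=LL_\phi$. Each term of \eqref{e:gap} is $K$-Lipschitz in $v$, so $g$ is $2K$-Lipschitz.

Our one tool is the inequality of \citet{hoeffding}, whose short proof is recalled in Appendix~\ref{s:hoeffding}. If $Y_1,\dots,Y_m$ are independent and $|Y_i|\le\Delta/m$, then for every $t>0$,
\begin{equation}
\Pr\Big[\,\Big|\sum_{i=1}^m (Y_i-\E Y_i)\Big|>t\Big]\le 2e^{-mt^2/(2\Delta^2)}.
\label{e:hoeffding}
\end{equation}
The $Y_i$ need not be identically distributed.

\section{Limitations of Encoder-Decoder GAN architectures}

The theorem concerns images in which $\tilde d$ of the $d$ pixels have been replaced by Gaussian noise, as specified below. Nothing else is assumed about the images. Since $|g|\le2\Delta$ always, we take $0<\epsilon\le2\Delta$. Put
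\[
\ell=\max\{8,\ \log(p\Delta LL_\phi/\epsilon)\}.
\]

\begin{theorem}[Main; \citealp{arz}]
\label{t:main}
For every noised image distribution $\mu$ and every $L$-Lipschitz class of capacity $p$, there are a generator $G$ of support at most $p\Delta^2\ell^2/\epsilon^2$ and an encoder $E$ with $\tilde d$ non-zero weights such that every $D$ in the class satisfies
\[
\Big|\E_{x\sim\mu}\phi(D(x,E(x)))-\E_{z\sim\nu}\phi(D(G(z),z))\Big|\le\epsilon .
\]
\end{theorem}

The $8$ in the definition of $\ell$ has no effect once $p\Delta LL_\phi/\epsilon\ge3000$. It makes explicit a convention of the original, whose proof has unspecified constants in its exponents and needs the logarithm to exceed them. Some such convention is necessary, since the bound would otherwise vanish at $\epsilon=p\Delta LL_\phi$. Theorem~\ref{t:detailed} in the appendix gives a sharper bound that needs no convention.

\medskip
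\noindent\emph{The noise model:} Let $s=\lfloor d/\tilde d\rfloor$. For $\tilde x\in\R^d$ and $z\in\R^{\tilde d}$, let $\tilde x\circledast z$ be $\tilde x$ with pixels $s,2s,\dots,\tilde ds$ overwritten by $z_1,\dots,z_{\tilde d}$. Given any distribution $\tilde\mu$ of clean images, $\mu$ is the law of $\tilde x\circledast z$ for independent $\tilde x\sim\tilde\mu$ and $z\sim\nu$.

\medskip
\noindent\emph{The meaning of support:} As in the construction of \citet{arz}, support is counted apart from the noise. Thus $G$ has support at most $m$ if each output agrees, outside the noised pixels, with one of $m$ fixed images.\footnote{The noised pixels cannot be counted if the discriminator is able to run the encoder. Take $\nu$ standard, $\phi(t)=t$ and $D(x,z)=\min\{1,\|E(x)-z\|_\infty\}$, which vanishes on all pairs $(x,E(x))$. If $G$ took only $m$ values, then $D(G(z),z)$ would equal $1$ outside $m$ cubes of side $2$. The advantage would be at least $1-m(2/\pi)^{\tilde d/2}$, whatever $E$ is.}

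\subsection{Proof of Theorem~\ref{t:main}}
\label{s:proof}

Fix an integer $m\ge1$, and define the pair as follows.
\begin{itemize}
\item \emph{Encoder $E$:} Let $E(x)=(x_s,x_{2s},\dots,x_{\tilde ds})$. This uses $\tilde d$ weights, and $E(\tilde x\circledast z)=z$.
\item \emph{Generator $G$:} Cut $\R^{\tilde d}$ at quantiles of $z_1$ into blocks $B_1,\dots,B_m$ of $\nu$-measure $1/m$. Draw $x_1^*,\dots,x_m^*$ independently from $\tilde\mu$, and let $G(z)=x_i^*\circledast z$ for $z\in B_i$.
\end{itemize}
Call $G$ \emph{bad} if $|g(v)|>\epsilon$ for some $v\in\V$. We bound the probability of this event.\footnote{The advantage is measurable in the memorized images and continuous in $v$. Hence it is jointly measurable, and badness can be tested on a countable dense set of $v$.}

\medskip
\noindent\emph{Step 1: a fixed discriminator.} Fix $v$, and let
\[
Y_i=\int_{B_i}\phi(D_v(x_i^*\circledast z,z))\,d\nu(z).
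\]
Then $|Y_i|\le\Delta/m$, and the $Y_i$ are independent because $Y_i$ depends only on $x_i^*$. Their sum is the first term of \eqref{e:gap}. The sum of their means is $\E_{\tilde x\sim\tilde\mu,\,z\sim\nu}\phi(D_v(\tilde x\circledast z,z))$, which is the second term. So $g(v)=\sum_i(Y_i-\E Y_i)$, and \eqref{e:hoeffding} gives
\begin{equation}
\Pr_G\big[\,|g(v)|>3\epsilon/4\,\big]\le2e^{-m\epsilon^2/(4\Delta^2)}.
\label{e:fixed}
\end{equation}

\noindent\emph{Step 2: a random discriminator.} Draw $u$ uniformly from $\V$, independently of $G$, and let $r=\epsilon/(\epsilon+16K)$. Suppose $G$ is bad, say $|g(v)|>\epsilon$. The ball $(1-r)v+r\V$ lies inside $\V$, so $u$ falls in it with probability $r^p$. When it does, $\|u-v\|\le2r$, and so $|g(u)|>\epsilon-4Kr\ge3\epsilon/4$. Hence
\[
r^p\,\Pr[G\text{ is bad}]\le\Pr_{G,u}\big[\,|g(u)|>3\epsilon/4\,\big].
\]
Applying \eqref{e:fixed} for each value of $u$, we get
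\begin{equation}
\Pr[G\text{ is bad}]\le\delta(m,\epsilon):=2\,(1+16K/\epsilon)^p\,e^{-m\epsilon^2/(4\Delta^2)}.
\label{e:all}
\end{equation}

Finally take $m=\lfloor p\Delta^2\ell^2/\epsilon^2\rfloor$. Then $1+16K/\epsilon\le17e^\ell$ and $m\epsilon^2/(4\Delta^2)\ge p\ell^2/4-1\ge2p\ell-1$. Therefore $\delta(m,\epsilon)\le2e\,(17e^{-\ell})^p\le e^{-(\ell-5)p}<1$, and some $G$ is not bad. \qed

\section{Conclusions}

Once the encoder of \citet{arz} is in hand, mode collapse is no harder to prove for encoder-decoder GANs than for ordinary ones. Showing the seed to the discriminator has just one effect on the analysis: the contributions of the memorized images are no longer identically distributed. They remain independent, and that is all Hoeffding's inequality requires.

This observation is the main saving. It disposes of the non-colliding sets and their averaging lemma, McDiarmid's inequality, the Markov step that separates the generator from the seeds, and the split into good and bad seed sets. Step 2 is a smaller saving. It uses directly the volume comparison that underlies covering bounds, so no net has to be built or counted.

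Like the original, the proof shows only that poor solutions score well. Whether training finds them is a separate question.

\newpage
\appendix
\section{Technical proofs}

The proof of Theorem~\ref{t:main} is complete as given. Here we recover the companion results of \citet{arz} and recall the proof of \eqref{e:hoeffding}. We begin with the objective computed from samples.

\begin{cor}[Main, finite sample version]
Let $m\ge36p\Delta^2\epsilon^{-2}\big(3+\log(1+48K/\epsilon)\big)$ be an integer, and let $E$ be the encoder above. There is a generator $G$ of support at most $m$ with the following property. If $\hat\mu$ and $\hat\nu$ are the empirical distributions of at least $m$ independent samples from $\mu$ and from $\nu$, then with probability at least $1-e^{-p}$,
\[
\max_{v\in\V}\Big|\E_{x\sim\hat\mu}\phi(D_v(x,E(x)))-\E_{z\sim\hat\nu}\phi(D_v(G(z),z))\Big|\le\epsilon .
\]
\end{cor}

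\begin{proof}
We have $\delta(m,\epsilon/3)\le2e^{-3p}\le e^{-p}/2$, so by \eqref{e:all} we may fix $G$ with $\max_v|g(v)|\le\epsilon/3$. The derivation of \eqref{e:all} used two facts about $g$. It is $2K$-Lipschitz, and each $g(v)$ is the deviation from its mean of a sum of $m$ independent terms bounded by $\Delta/m$. Both facts hold for the difference between either term of \eqref{e:gap} and its empirical version, with the sample size in place of $m$. So each of these two differences exceeds $\epsilon/3$ in absolute value somewhere on $\V$ with probability at most $e^{-p}/2$. The triangle inequality finishes the proof.
\end{proof}

Next we record what the proof gives about the support and the probability of success.

\begin{theorem}[Main, more detailed]
\label{t:detailed}
Let $\epsilon>0$ and $0<\beta<1$. The random pair of Section~\ref{s:proof} has objective at most $\epsilon$ with probability at least $1-\beta$ whenever
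\[
m\ge\frac{4\Delta^2}{\epsilon^2}\Big(p\log\Big(1+\frac{16LL_\phi}{\epsilon}\Big)+\log\frac2\beta\Big).
\]
For $\epsilon\le2\Delta$ and $m=\lfloor p\Delta^2\ell^2/\epsilon^2\rfloor$, the probability is at least $1-e^{-3p\ell/8}$.
\end{theorem}

\begin{proof}
The displayed condition says that $\delta(m,\epsilon)\le\beta$ in \eqref{e:all}. The second claim follows from the last line of Section~\ref{s:proof}, since $\ell-5\ge3\ell/8$.
\end{proof}

\subsection{Proof of the concentration inequality}
\label{s:hoeffding}

This is the standard argument. The function $\psi_i(\lambda)=\log\E e^{\lambda(Y_i-\E Y_i)}$ has $\psi_i(0)=\psi_i'(0)=0$. Its second derivative is the variance of $Y_i$ under the law reweighted in proportion to $e^{\lambda Y_i}$, and so is at most $\Delta^2/m^2$. Hence $\psi_i(\lambda)\le\lambda^2\Delta^2/(2m^2)$. By independence, for $\lambda>0$,
\[
\Pr\Big[\sum_i(Y_i-\E Y_i)>t\Big]\le e^{-\lambda t+\sum_i\psi_i(\lambda)}\le e^{-\lambda t+\lambda^2\Delta^2/(2m)}.
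\]
Taking $\lambda=mt/\Delta^2$, and repeating the argument for $-Y_i$, gives \eqref{e:hoeffding}. \qed

\subsection{Representability results}

\citet{arz} implement their generator by a ReLU network, using a product partition with $m=k^{\tilde d}$ blocks. Our blocks depend on a single coordinate, as in the selector of \citet{arora17} and the piecewise linear generator of \citet{liu}. One hidden layer then suffices, for every $m$.

\begin{theorem}
Let $G$ be a generator from Section~\ref{s:proof}, and let $\gamma>0$. There is a ReLU network $\tilde G$ with one hidden layer and $O(md)$ non-zero weights such that $\Pr_{z\sim\nu}[\tilde G(z)\ne G(z)]\le\gamma$. In particular, the two output distributions are within total variation distance $\gamma$, and the two objectives differ by at most $2\Delta\gamma$.
\end{theorem}

\begin{proof}
Write $B_i=\{z:t_{i-1}<z_1\le t_i\}$, with $t_0=-\infty$ and $t_m=\infty$. Then
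\[
G(z)=\Big(x_1^*+\sum_{i=1}^{m-1}\mathbf 1[z_1>t_i]\,(x_{i+1}^*-x_i^*)\Big)\circledast z .
\]
Define $\tilde G$ by replacing each indicator with the ramp $\big((z_1-t_i)_+-(z_1-t_i-\eta)_+\big)/\eta$. The output changes only if $z_1$ lies in one of the intervals $(t_i,t_i+\eta)$, which has probability at most $\gamma$ for small enough $\eta>0$. The ramps use $2(m-1)$ hidden units, each with one incoming weight, one bias and at most $d$ outgoing weights. The noised pixels are computed as $z_j=(z_j)_+-(-z_j)_+$, using $4\tilde d$ more weights.
\end{proof}

\end{document}
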